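# The Price of Fixed Priorities in Recurrent Services

Claude

*Autonomous unpublished manuscript*

## Abstract

When served jobs can come back after a delay, optimal scheduling may require priorities that change with congestion. We ask how much is lost by looking at the system once, ranking the job classes, and never changing the ranking. We work in the closed fluid model of Feng, Hu and Kuang, where classes share a service rate and a holding cost but differ in their probability and rate of return. With two classes, the better fixed ranking costs at most $4/3$ times the optimum from every initial state, and $4/3$ is sharp. With any number of classes, some fixed ranking is within a factor $2$ of the optimum if the return queues start empty, and within a factor $48$ from an arbitrary state. The initial look is necessary: a ranking chosen from the parameters alone has no finite guarantee, even with two classes.

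## 1 Introduction

Clinics, help desks and repair shops often serve the same customer several times. A manager who clears a backlog in such a system also determines when the next round of requests will arrive. Feng, Hu and Kuang (2025) show that this feedback can defeat fixed priorities. In their two-class fluid model, class $i$ returns with probability $r_i$ at rate $\gamma_i$, and $r_1<r_2$. A single fixed priority is optimal from all states exactly when the effective return rates $\kappa_i=r_i\gamma_i$ satisfy $\kappa_1\le\kappa_2$.

Our goal is to measure what state dependence is worth. The question comes from Table 1 of that paper. Priority to class 1 loses up to 7.35% there, and priority to class 2 loses up to 16.01%. Yet in no row does the *better* of the two lose more than 0.67%. Is some fixed ranking always nearly optimal? If so, does this persist with many classes, where the losses from misordered pairs could compound?

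We answer both questions in the same model, extended to $n$ classes. There are no external arrivals, and all classes have the same service rate and holding cost. We compare the optimal cost with the cost of the best ranking for the given initial state, and find that:

1. With two classes, the worst-case ratio over all parameters and initial states is exactly $4/3$.
2. With any number of classes, the ratio is at most $2$ when the return queues start empty, and at most $48$ in general.

The constant $4/3$ comes from a linear cost competing with a quadratic one. Suppose class 1 keeps priority until a fraction $v$ of its work remains, and then yields. Roughly speaking, class 2 suffers a fraction $1-v$ of the delay that permanent low priority would cause it. Class 1 still suffers a fraction $v^2$ of its own low-priority delay, because its backlog and the time needed to clear it each shrink by the factor $v$. Since $1-v+v^2\ge 3/4$, switching saves at most a quarter. Theorem 1 gives an exact form of this reasoning that holds for every policy.

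## 2 Related Literature

One related stream concerns scheduling with feedback. When feedback is instantaneous, fixed priorities are optimal at a single station (Klimov, 1974; Chen and Yao, 1993). Delayed returns are the defining feature of the Erlang-R model (Yom-Tov and Mandelbaum, 2014). Priority switches also arise in fluid models with abandonment or class transitions (Larrañaga et al., 2013; Hu et al., 2022). The closest work is Feng et al. (2025), which determines when a fixed priority is optimal for two classes and reports the gaps numerically. We know of no earlier bound on those gaps.

Another stream proves guarantees for static rules. Recent examples treat dynamic matching (Arnosti et al., 2026), vehicle sharing (Elmachtoub and Shi, 2026) and flow shops with stochastic reentry (von Aspern et al., 2026). Our many-class proof borrows the ordering of jobs by $\alpha$-points (see Goemans et al., 2002), and the averaging with density $2\alpha$ of Schulz and Skutella (1997). Those methods bound completion times. Our objective excludes time spent in the return queues, so we take $\alpha$-points along an axis of capacity prices instead. This exchange of axes is in the spirit of the two-dimensional Gantt charts of Eastman et al. (1964). Finally, the expression $1-v+v^2$ is familiar from Pigou's example in selfish routing (Roughgarden and Tardos, 2002).

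## 3 The Model

There are $n$ classes, with return probabilities $r_i\in(0,1)$ and return rates $\gamma_i>0$. Class $i$ has a primary queue $q_i^p$ and a return queue $q_i^r$. A server of capacity $\mu>0$ gives it a fraction $u_i(t)$ of its effort, and

$$\dot q_i^p=-\mu u_i+\gamma_iq_i^r,\qquad \dot q_i^r=r_i\mu u_i-\gamma_iq_i^r. \tag{1}$$

A measurable allocation $u$ is *admissible* if $u_i\ge0$, $\sum_iu_i\le1$, and all queues stay nonnegative. Its cost is

$$J(u)=\int_0^\infty\sum_iq_i^p(t)\,dt .$$

For a given initial state, $J^*$ denotes the infimum of $J(u)$. A *backlog state* is a state in which all return queues are empty.

A *fixed priority policy* offers capacity to the classes in the order of a fixed ranking. A class with a positive primary queue takes everything it is offered. A class with an empty primary queue takes what it needs to stay empty, up to the amount offered. Let $J^{\mathrm{FP}}$ be the smallest cost among the $n!$ rankings from the given initial state.

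Finally, let $H$ be the sum of the costs that the classes would incur if each had the whole server to itself. The difference $J(u)-H$ is the delay caused by sharing the server.

## 4 Main Results

We begin with two classes. Label them so that either $r_1<r_2$, or $r_1=r_2$ and $\kappa_1\le\kappa_2$. Let $J_i$ be the cost of always prioritizing class $i$, and put $\Delta_i=J_i-H$.

**Theorem 1.** *Let $n=2$.*

1. *For all parameters and every initial state,*
$$J^*-H\ \ge\ \min_{0\le v\le1}\big\{(1-v)\Delta_1+v^2\Delta_2\big\}. \tag{2}$$
*Consequently $J^{\mathrm{FP}}-H\le\frac43(J^*-H)$ and $J^{\mathrm{FP}}\le\frac43J^*$.*
2. *The constant $4/3$ cannot be lowered, even for backlog states.*
3. *For every $C$, there are parameters under which each fixed priority policy costs more than $CJ^*$ from some backlog state.*

Inequality (2) bounds the optimum using only the two fixed priority trajectories. It can also certify exact optimality. If $\Delta_1\ge2\Delta_2$, the minimum is attained at $v=1$, so priority to class 2 is optimal from that state.

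The next result shows that the loss stays bounded as classes are added.

**Theorem 2.** *For every $n$ and all parameters:*

1. *From every backlog state, $J^{\mathrm{FP}}\le2J^*$.*
2. *From every initial state, $J^{\mathrm{FP}}\le48J^*$.*

The ranking in Theorem 2 comes from a convex program. For each possible price of capacity, the program divides that price among the classes. A class's index is the price at which its share reaches a common fraction $\alpha$ of its initial size, and classes are served in decreasing order of index.

We do not know the best constants for $n\ge3$. They are at least $4/3$ by Theorem 1, and we have not tried to optimize $48$.

To conclude, we describe the instances that approach $4/3$. Class 1 needs many visits in quick succession. Class 2 consists of long-term customers whose returns, if served promptly, use a fraction $1-\delta$ of the capacity. Priority to class 1 makes all long-term customers wait, while priority to class 2 leaves class 1 only the fraction $\delta$. When these two costs balance, switching halfway through class 1 improves on both by a limiting factor $4/(3+\delta)$; see Section A.2 and Table 1.

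| Load of class 2, $1-\delta$ | 0.50 | 0.80 | 0.90 | 0.99 |
|---|---|---|---|---|
| Gap of either fixed priority | 14.3% | 25.0% | 29.0% | 32.9% |

*Table 1: Limiting loss of both fixed priorities relative to a policy with one switch.*

## A Proof of Theorem 1

Section A.1 proves the lower bound (2), and Section A.2 gives the examples. The lemmas are proved in Section A.3.

The following conventions apply to both appendices. Dividing all queues by $\mu$, we assume $\mu=1$. We write

$$x_i=q_i^p,\qquad a_i=\gamma_iq_i^r,\qquad X=\sum_ix_i,\qquad \lambda_i=(1-r_i)\gamma_i .$$

Then (1) reads $\dot x_i=a_i-u_i$ and $\dot a_i=\kappa_iu_i-\gamma_ia_i$.

**Lemma 1.** *Consider a fixed priority policy for $n$ classes, numbered in order of priority. There are finite times $0=\tau_0\le\tau_1\le\dots\le\tau_n$ such that class $k$ is not served before $\tau_{k-1}$, takes all capacity left by higher classes on $[\tau_{k-1},\tau_k)$, and has $x_k=0$ and $u_k(t)=a_k(\tau_k)e^{-\lambda_k(t-\tau_k)}$ for $t\ge\tau_k$.*

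*Proof.* See Section A.3.

### A.1 Proof of Theorem 1 Part (1)

We first express the competition between the classes through one concave function $E$. We then bound the cost of every allocation by duality, and evaluate the bound using the concavity of $E$.

Let $*$ denote convolution on $[0,\infty)$, and define

$$g_i(t)=1-r_i+r_ie^{-\gamma_it},\qquad (L_iF)(t)=F(t)+\kappa_i\int_0^te^{-\lambda_i(t-s)}F(s)\,ds .$$

Direct integration gives $L_ig_i=1$. Since $L_i$ commutes with convolution, $(g_i*L_iF)(t)=\int_0^tF$. Solving (1), as in Feng et al. (2025), gives

$$x_i(t)=x_i(0)+q_i^r(0)(1-e^{-\gamma_it})-(g_i*u_i)(t).$$

Let $\bar u_i$ and $\bar x_i$ be the allocation and queue of class $i$ when it has top priority, so that $H=\int_0^\infty(\bar x_1+\bar x_2)$. By Lemma 1, $\bar u_i$ is nonincreasing and tends to zero. Hence

$$E(t)=\int_0^t(\bar u_1+\bar u_2-1)\,ds$$

is concave, vanishes at $0$, and tends to $-\infty$.

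For an admissible $u$, put $\xi_i=x_i-\bar x_i=g_i*(\bar u_i-u_i)$. We have $\xi_i\ge0$, because $\bar u_i=1$ up to some time and $\bar x_i=0$ afterwards. Also $L_i\xi_i=\int_0^t(\bar u_i-u_i)$, so

$$L_1\xi_1+L_2\xi_2\ge E, \tag{3}$$

with equality until the server first idles.

Under priority to class 1, we have $\xi_1=0$, equality holds in (3) up to $\tau_2$, and $\xi_2=0$ afterwards. Convolving (3) with $g_2$ gives $\int_0^t\xi_2\ge(g_2*E)(t)$, with equality at $\tau_2$. This and the symmetric argument give

$$\Delta_1=\max_t\,(g_2*E)(t),\qquad \Delta_2=\max_t\,(g_1*E)(t). \tag{4}$$

Call a function $b\ge0$ *dual feasible* if $L_1b\le1$ and $L_2b\le1$. For such $b$, (3) gives $\int_0^t(\xi_1+\xi_2)\ge\sum_i((L_ib)*\xi_i)(t)\ge(b*E)(t)$. Therefore

$$J^*-H\ge(b*E)(t)\quad\text{for all }t. \tag{5}$$

If $E\le0$, then $\Delta_1=\Delta_2=0$ and (2) holds. We assume from now on that $\max E>0$.

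#### A.1.1 The case $\kappa_1\le\kappa_2$

Optimality of class 1 priority in this case is due to Feng et al. (2025). We include a short derivation to keep the proof self-contained. The Laplace transform of $L_1g_2-1$ is

$$\frac{\kappa_1-\kappa_2}{(s+\lambda_1)(s+\gamma_2)}+\frac{\gamma_1\gamma_2(r_1-r_2)}{s(s+\lambda_1)(s+\gamma_2)} .$$

Each term is the transform of a nonpositive function. So $g_2$ is dual feasible, and (4) and (5) give $J^*-H\ge\Delta_1$. This proves (2), with $v=0$.

#### A.1.2 The case $\kappa_1>\kappa_2$

Here $r_1<r_2$, so $\gamma_1>\gamma_2>\lambda_2$. The positive function $R=L_2g_1$ is a linear combination of $1$, $e^{-\gamma_1t}$ and $e^{-\lambda_2t}$. Hence $R'$ has at most one zero. Moreover,

$$R(0)=1,\qquad R'(0)=\kappa_2-\kappa_1<0,\qquad R(\infty)=\frac{1-r_1}{1-r_2}>1 .$$

So there is $s^*>0$ such that $R\le1$ on $[0,s^*]$, while $R\ge1$ and $R'>0$ on $[s^*,\infty)$.

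Let $P=(R-1)_+$ and $b=g_1-g_2*P'$. Since $P'\ge0$,

$$L_2b=R-P=\min\{R,1\},\qquad L_1b=1-(L_1g_2)*P'\le1 .$$

On $[0,s^*]$ we have $b=g_1>0$. On $(s^*,\infty)$, differentiating $L_2b=1$ gives $b'+\gamma_2b=\lambda_2$, so $b$ stays positive. Thus $b$ is dual feasible.

To evaluate (5) we need two lemmas. A *hump* is a concave Lipschitz function $F$ on $[0,\infty)$ with $F(0)\ge0$, $\max F>0$ and $F(t)\to-\infty$.

**Lemma 2.** *For a hump $F$ and either class $i$, there is $\tau>0$ such that $(g_i*F)'$ is positive on $(0,\tau)$ and negative on $(\tau,\infty)$.*

**Lemma 3.** *Assume $r_1<r_2$ and $\kappa_1>\kappa_2$. Let $F$ be a hump, and let $\tau$ maximize $g_1*F$. If $\tau\ge s^*$, then*
$$R(\tau)\,\max(g_2*F)\le2\max(g_1*F).$$

*Proofs.* See Section A.3.

Let $\xi=(g_2*E)'$, so that $E=L_2\xi$. By Lemma 2, $\xi$ is positive on an interval $(0,T)$ and negative afterwards. For $0\le s<T$, define

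$$E_s(t)=\big(L_2\,\xi(s+\cdot)\big)(t)=E(s+t)-\kappa_2e^{-\lambda_2t}\int_0^se^{-\lambda_2(s-p)}\xi(p)\,dp .$$

This function is concave, with $E_0=E$ and $E_s(0)=\xi(s)$, so it is a hump. Put

$$d(s)=\max(g_2*E_s)=\int_s^T\xi,\qquad f(s)=\max(g_1*E_s)=\max_{t\ge s}\int_s^tR(t-p)\xi(p)\,dp .$$

By (4), $d(0)=\Delta_1$ and $f(0)=\Delta_2$.

Let $\tau(s)>0$ be the maximizer of $g_1*E_s$. It is continuous in $s$, being the strict sign change of the jointly continuous function $(g_1*E_s)'(t)$. The envelope theorem therefore gives

$$f'(s)=-R(\tau(s))\,\xi(s)=R(\tau(s))\,d'(s). \tag{6}$$

Note also that $b*E=(L_2b)*\xi=\min\{R,1\}*\xi$.

If $\tau(0)\le s^*$, then $(b*E)(\tau(0))=f(0)=\Delta_2$. So (5) gives (2), with $v=1$.

Suppose instead that $\tau(0)>s^*$. The integral $\int_s^{s+s^*}R(s+s^*-p)\xi(p)\,dp$ is negative at $s=T$, and hence for $s$ close to $T$. It equals $(g_1*E_s)(s^*)$, so $\tau(s)<s^*$ for such $s$. There is therefore a first $s_0\in(0,T)$ with $\tau(s_0)=s^*$.

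On $[0,s_0]$, Lemma 3 gives $R(\tau(s))\le2f(s)/d(s)$. Since $d'\le0$, (6) yields $f'/f\ge2d'/d$. With $v=d(s_0)/\Delta_1$, integration gives $f(s_0)\ge v^2\Delta_2$. Hence

$$(b*E)(s_0+s^*)=\int_0^{s_0}\xi+f(s_0)\ \ge\ (1-v)\Delta_1+v^2\Delta_2 ,$$

and (5) proves (2).

The two consequences follow from $1-v+v^2\ge3/4$ and $H,\Delta_1,\Delta_2\ge0$. ∎

### A.2 Proof of Theorem 1 Parts (2) and (3)

Fix $w>0$ and $\delta\in(0,1)$. For large $N$, take

$$r_1=1-N^{-1},\quad\gamma_1=N,\qquad r_2=1-N^{-2},\quad\gamma_2=1,$$

and start from the backlog state $x(0)=(w,1-\delta)$. Write $U_i(t)=\int_0^tu_i$. By (1), every admissible allocation satisfies

$$x_1+q_1^r=w-U_1/N,\qquad 0\le q_1^r\le1/N,\qquad x_2+a_2=1-\delta-U_2/N^2. \tag{7}$$

For fixed $v\in(0,1]$, prioritize class 1 until time $(1-v)Nw$, and class 2 afterwards. By (7), the trajectory has three stages.

- Before the switch, $x_1=w-t/N+O(1/N)$ and $x_2=1-\delta$. The cost is $N[(1-v^2)w^2/2+(1-v)w(1-\delta)]+O(1)$.
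- Class 2 then empties within time $1/\delta$, since $a_2\le1-\delta$. The cost is $O(1)$.
- Class 1 is then offered capacity $\delta+U_2/N^2$. It empties within time $O(N)$, during which this capacity is $\delta+O(1/N)$. The cost is $Nv^2w^2/(2\delta)+O(1)$.

The total is $N\,C(v)+O(1)$, where

$$C(v)=\frac{w^2}{2}+(1-v)\,w(1-\delta)+v^2\,\frac{w^2(1-\delta)}{2\delta}.$$

In particular $J_2=N\,C(1)+O(1)$.

Under priority to class 1, that class empties at a time in $[Nw-1,Nw]$ and needs at most one more unit of service afterwards. Class 2 then empties within time $2/\delta$. Thus $J_1=N\,C(0)+O(1)$.

For Part (2), choose $w=2\delta$. Then $C(0)=C(1)=2\delta$ and $C(1/2)=\delta(3+\delta)/2$. So $\liminf_{N}J^{\mathrm{FP}}/J^*\ge4/(3+\delta)$, and we let $\delta\to0$.

For Part (3), the choice $w=1$ gives $C(1)/C(0)\ge1/(3\delta)$, and the choice $w=\delta^2$ gives $C(0)/C(1)\ge1/\delta$. The parameters do not depend on $w$, so it suffices to take $\delta$ small and then $N$ large. ∎

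### A.3 Proofs of Supplementary Lemmas

**Proof of Lemma 1.** We show by induction that the capacity $c_k(t)$ offered to class $k$ vanishes before $\tau_{k-1}$, and is afterwards continuous and nondecreasing with limit $1$. This holds for $c_1=1$.

Class $k$ takes all of $c_k$ until the first time $\tau_k\ge\tau_{k-1}$ at which $x_k=0$ and $a_k\le c_k$. This time is finite, because $q_k^p+q_k^r$ decreases at rate $(1-r_k)u_k$. From then on, $u_k=a_k$ gives $\dot a_k=-\lambda_ka_k$, so $a_k\le c_k$ persists. Hence $c_{k+1}=c_k-u_k$ has the required properties. ∎

**Proof of Lemma 2.** The function $\zeta=(g_i*F)'$ satisfies $\zeta(0)=F(0)$ and $\zeta'+\gamma_i\zeta=F'+\lambda_iF$ almost everywhere. The right side is positive while $F'\ge0$, and is strictly decreasing once $F'<0$. So $e^{\gamma_it}\zeta(t)$ is positive just after $0$, increases on a possibly empty initial interval, and then strictly decreases. It must become negative, because $g_i*F\to-\infty$. ∎

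**Proof of Lemma 3.** Write $f=(g_1*F)(\tau)$, $e_i(t)=e^{-\gamma_it}$ and $Q(t)=g_1(t)+\gamma_2\int_0^tg_1$.

*Step 1.* We show that

$$\max(e_2*F)\le\frac{2f}{Q(\tau)}. \tag{8}$$

Put $A=\int_0^\tau g_1$, $\ell=A/g_1(\tau)$ and $k(t)=A^{-1}\int_0^tg_1(\tau-s)\,ds$. Then $k$ is a convex distribution function on $[0,\tau]$ with $k'(0)=1/\ell$, and $f=A\int F\,dk$. The condition $(g_1*F)'(\tau)=0$ reads $F(0)/\ell+\int F'\,dk=0$.

Let $\omega$ be the positive measure $-dF'$ on $(0,\tau)$. The condition becomes $F'(\tau-)=-F(0)/\ell-\int k\,d\omega$. By concavity,

$$F\le F(0)\Lambda_0+\int\Lambda_p\,\omega(dp),\quad\text{with equality on }[0,\tau],$$

where $\Lambda_0(t)=1-t/\ell$ and $\Lambda_p(t)=\min\{t,p\}-k(p)t$.

The positive part of each $\Lambda_p$ is a triangle. Its base lies in $[0,\ell]$, because $k(p)\ge p/\ell$. Its height is $M_0=1$ or $M_p=p(1-k(p))$. By the rearrangement inequality and $1-s/\ell\le e^{-s/\ell}$,

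$$e_2*\Lambda_p\le M_p\int_0^\ell e^{-\gamma_2s}(1-s/\ell)\,ds\le\frac{M_p}{\gamma_2+1/\ell}=\frac{AM_p}{Q(\tau)} .$$

So (8) follows once we check that $\int\Lambda_p\,dk\ge M_p/2$.

For $p=0$, the bound $k(t)\ge t/\ell$ gives $\int\Lambda_0\,dk=1-\ell^{-1}\int_0^\tau(1-k)\,dt\ge1/2$. For $p>0$, convexity gives $k(t)\le k(p)t/p$ for $t\le p$, and the reverse inequality for $t\ge p$. Hence

$$\begin{aligned}\int\Lambda_p\,dk&=(1-k(p))\int_0^p(1-k)\,dt-k(p)\int_p^\tau(1-k)\,dt\\&\ge M_p\Big(1-\frac{k(p)}2\Big)-M_p\,\frac{1-k(p)}2=\frac{M_p}2 .\end{aligned}$$

*Step 2.* Put $c=(1-r_2)/(1-r_1)\in(0,1)$ and $\vartheta=1-r_2+cr_1\gamma_2/\gamma_1$. We have the identity

$$g_2=cg_1+(r_2-cr_1)\,e_2+cr_1(\gamma_1-\gamma_2)\,e_1*e_2 ,$$

whose coefficients are positive. With (8) and $\int_0^\infty e_1=1/\gamma_1$, it gives

$$\max(g_2*F)\le\frac{2f}{Q(\tau)}\Big[\frac{cQ(\tau)}2+1-\vartheta\Big]. \tag{9}$$

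Set $y=\lambda_2\tau$. We finish by showing that the bracket is at most $1+y/2$, and that $R(\tau)\le Q(\tau)/(1+y/2)$. Direct calculation gives $R'+\lambda_2R=Q'$, $R(0)=Q(0)$, and

$$cQ(t)=\lambda_2t+\vartheta+h(t),\qquad h(t)=cr_1(1-\gamma_2/\gamma_1)e^{-\gamma_1t}.$$

Since $\tau\ge s^*$, we have $R'(\tau)>0$ and so $Q'(\tau)>0$. This implies $h(\tau)<\lambda_2/\gamma_1<1-r_2<\vartheta$. The bracket in (9) equals $1+y/2+(h(\tau)-\vartheta)/2$, which proves the first claim.

Next, $R(\tau)=Q(\tau)-\lambda_2\int_0^\tau e^{-\lambda_2(\tau-s)}Q(s)\,ds$. Because $h$ is decreasing,

$$cR(\tau)\le1-e^{-y}+(\vartheta+h(\tau))e^{-y}\le\frac{y+\vartheta+h(\tau)}{1+y/2}=\frac{cQ(\tau)}{1+y/2}.$$

The middle step uses $\frac{1-y/2}{1+y/2}\le e^{-y}\le\frac1{1+y/2}$. This proves the second claim. ∎

## B Proof of Theorem 2

We introduce a convex program, show how its solutions produce rankings, and compare its value with $J^*$. Sections B.1 and B.2 then prove the two parts of the theorem. The lemmas are proved in Section B.3.

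Discard any class that has no fluid, and put

$$z_i=a_i+\kappa_ix_i,\qquad w_i=\frac{z_i(0)}{\kappa_i}=x_i(0)+\frac{q_i^r(0)}{r_i},\qquad \rho_i=\frac{\kappa_i}{\lambda_i},\qquad W=\sum_iw_i .$$

Under every allocation,

$$\dot z_i=-\lambda_ia_i,\qquad z_i(0)/\lambda_i=\rho_iw_i. \tag{10}$$

**The convex program.** Fix $\Theta>0$ and an integer $K\ge1$. Let $\varepsilon=\Theta/K$, and let $\mathcal P=\{0,\varepsilon,\dots,\Theta\}$ be a grid of prices. A *profile* is a nondecreasing map $m_i:\mathcal P\to[0,1]$ with $m_i(0)=0$. A family $m$ of profiles is *feasible* if

$$\sum_iw_im_i(p)\le p\quad\text{for all }p\in\mathcal P .$$

Its *slack* is $\sigma(m)=\Theta-\sum_iw_im_i(\Theta)$. For $\alpha,\beta\in(0,1]$, define

$$G_i(\alpha,\beta)=\max\Big\{p-\frac{m_i(p)}{\kappa_i\beta}:\ p\in\mathcal P,\ m_i(p)<\alpha\Big\}\ \ge0 .$$

The objective of the program is

$$V(m)=\sum_i\rho_iw_i\int_0^1G_i(\beta,\beta)\,d\beta .$$

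**Lemma 4.** *The function $V$ is convex and nonincreasing in $m$. For fixed $K$, it is jointly continuous in $\Theta$ and the values of $m$. Moreover,*
$$\int_0^1\!\!\int_0^1G_i(\alpha,\beta)\,d\alpha\,d\beta\le\int_0^1G_i(\beta,\beta)\,d\beta .$$

**From profiles to rankings.** Given $\alpha\in(0,1]$, call class $i$ *urgent* if $m_i(\Theta)<\alpha$. Its index $\theta_i(\alpha)$ is $\Theta$ if it is urgent, and $\min\{p:m_i(p)\ge\alpha\}$ otherwise. Rank the urgent classes first, and the others by decreasing index, breaking ties arbitrarily. Let $J_\alpha$ be the cost of this ranking, and put

$$B(\alpha)=\sum_i\Big[\theta_i(\alpha)x_i(0)+\rho_iw_i\Big(\varepsilon+\int_0^1G_i(\alpha,\beta)\,d\beta\Big)\Big].$$

**Lemma 5.** *Let $m$ be feasible. If no class is urgent, then $J_\alpha\le B(\alpha)/\alpha$. In general, if $\sigma(m)>0$, then*
$$J_\alpha\le\frac{B(\alpha)}\alpha+\frac{B(\alpha)^2}{2\Theta\sigma(m)} .$$

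By Lemma 4,

$$\int_0^1B(\alpha)\,d\alpha\le\sum_ix_i(0)\int_0^1\theta_i(\alpha)\,d\alpha+V(m)+\varepsilon\sum_i\rho_iw_i. \tag{11}$$

**Comparison with the optimum.** The last lemma supplies profiles of small value.

**Lemma 6.** *For every initial state, $\Theta$ and $K$:*

1. *Some feasible $m$ satisfies $V(m)\le J^*+\Theta^2/2-\Theta X(0)$.*
2. *Some feasible $m$ satisfies $V(m)+\Theta X(0)\le4J^*+\Theta\sigma(m)$.*

*Proofs.* See Section B.3.

### B.1 Proof of Theorem 2 Part (1)

In a backlog state, $w_i=x_i(0)$ and $W=X(0)$. Take $\Theta=W$. Lemma 6(1) gives a feasible $m$ with $V(m)\le J^*-W^2/2$.

We may assume that every feasibility constraint is tight. To arrange this, first set $m_i(\Theta)=1$ for all $i$. Then, for $p=\Theta-\varepsilon,\dots,\varepsilon$ in turn, raise the values $m_i(p)$ toward $m_i(p+\varepsilon)$ until $\sum_iw_im_i(p)=p$. This preserves monotonicity and does not increase $V$.

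Now no class is urgent. Since $\theta_i(\alpha)>p$ exactly when $m_i(p)<\alpha$,

$$\sum_iw_i\int_0^1\theta_i(\alpha)\,d\alpha=\varepsilon\sum_{p\in\mathcal P}\sum_iw_i(1-m_i(p))=\varepsilon\sum_{p\in\mathcal P}(W-p)=\frac{W(W+\varepsilon)}2 .$$

Lemma 5 and (11) give

$$\tfrac12J^{\mathrm{FP}}\le\int_0^1\alpha J_\alpha\,d\alpha\le\int_0^1B(\alpha)\,d\alpha\le J^*+O(\varepsilon).$$

Letting $K\to\infty$ proves the claim. ∎

### B.2 Proof of Theorem 2 Part (2)

Urgent classes can now occur, so we choose $\Theta$ to leave a suitable slack. Fix $J>J^*$ and $K$, and regard $m$ as a vector in $[0,1]^{nK}$. Let $S(\Theta)$ be the set of feasible $m$ with

$$V(m)+\Theta X(0)\le4J+\Theta\sigma(m).$$

By Lemmas 4 and 6(2), $S(\Theta)$ is nonempty, compact and convex, and $S$ has a closed graph.

Consider the set of $\Theta>0$ for which some $m\in S(\Theta)$ has $\Theta\sigma(m)\le2J$, and the analogous set with $\Theta\sigma(m)\ge2J$. Both sets are closed in $(0,\infty)$, and together they cover it. Both are nonempty, because

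$$\Theta(\Theta-W)\le\Theta\sigma(m)\le\Theta^2 .$$

They therefore intersect. At a common point, convexity gives $m\in S(\Theta)$ with $\Theta\sigma(m)=2J$. The last display also gives $\Theta\le W+\sqrt{2J}$, so $\varepsilon=O(1/K)$.

Since $\theta_i\le\Theta$, (11) shows that $M=\int_0^1B(\alpha)\,d\alpha$ is at most $6J+O(1/K)$. Some $\alpha\in(0,1]$ satisfies $B(\alpha)\le2\alpha M$. For this $\alpha$, Lemma 5 gives

$$J^{\mathrm{FP}}\le2M+\frac{(2M)^2}{4J}\le48J+O(1/K).$$

Let $K\to\infty$ and then $J\downarrow J^*$. ∎

### B.3 Proofs of Supplementary Lemmas

**Proof of Lemma 4.** We drop the class index. For $y\ge0$, we have $G(\beta,\beta)>y$ exactly when some $p>y$ satisfies $\beta>m(p)/\min\{1,\kappa(p-y)\}$. Therefore

$$\int_0^1G(\beta,\beta)\,d\beta=\int_0^\Theta\max_{p\in\mathcal P,\ p>y}\Big(1-\frac{m(p)}{\min\{1,\kappa(p-y)\}}\Big)_+dy .$$

The integrand is convex and nonincreasing in $m$. Continuity follows by dominated convergence.

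For the last claim, let $\alpha<\beta$, and let $p$ and $p'$ attain $G(\alpha,\beta)$ and $G(\beta,\alpha)$. The smaller of the two prices is a candidate in $G(\alpha,\alpha)$, and the larger is a candidate in $G(\beta,\beta)$. This assignment pairs the smaller value of $m$ with the larger coefficient $1/(\kappa\alpha)$. Hence

$$G(\alpha,\beta)+G(\beta,\alpha)\le G(\alpha,\alpha)+G(\beta,\beta),$$

and we integrate over the unit square. ∎

**Proof of Lemma 5.** Number the classes in order of priority, and take the times $\tau_k$ from Lemma 1. Define the price $\eta(t)=\theta_k$ on $[\tau_{k-1},\tau_k)$, and $\eta(t)=0$ from $\tau_n$ on. The server is fully used while $\eta>0$, so feasibility gives

$$\sum_i\big[\eta u_i-w_im_i(\eta)\big]\ge0. \tag{12}$$

Let $\eta_i=\min\{\eta,\theta_i\}$. Class $i$ is not served while $\eta>\theta_i$. Also $\eta_i=\theta_i$ before $\tau_i$, and $x_i=0$ afterwards. Using $u_i=a_i-\dot x_i$, we obtain

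$$\int_0^\infty\eta u_i\,dt=\theta_ix_i(0)+\int_0^\infty\eta_ia_i\,dt. \tag{13}$$

Put $\beta_i(t)=z_i(t)/z_i(0)\in(0,1]$. Since $a_i\le z_i\le z_i(0)$,

$$\kappa_i(w_i-x_i)=z_i(0)-z_i+a_i\ge a_i/\beta_i .$$

Let $h_i=0$ for urgent classes and $h_i=\alpha$ for the others. Whenever $x_i>0$ we have $\eta_i=\theta_i$, so $h_ix_i\le m_i(\eta_i)x_i$ at all times. It follows that

$$h_ix_i+\eta_ia_i-w_im_i(\eta)\le a_i\Big[\eta_i-\frac{m_i(\eta_i)}{\kappa_i\beta_i}\Big]\le a_i\big[\varepsilon+G_i(\alpha,\beta_i)\big]. \tag{14}$$

The last step is trivial if $\eta_i=0$. Otherwise it holds because $\eta_i-\varepsilon$ is a candidate in $G_i(\alpha,\beta_i)$ and $m_i$ is nondecreasing.

By (10), $a_i\,dt=-\rho_iw_i\,d\beta_i$. So the integral of the right side of (14), over any time interval, is at most $\rho_iw_i(\varepsilon+\int_0^1G_i(\alpha,\beta)\,d\beta)$. Integrating (14), summing over $i$, and using (12) and (13), we get

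$$\sum_ih_i\int_0^\infty x_i\,dt\le B(\alpha).$$

Thus the classes that are not urgent cost at most $B(\alpha)/\alpha$.

Suppose classes $1,\dots,k$ are urgent, and let $Y=\sum_{i\le k}x_i$. For $t<\tau_k$ they use the whole server and $\eta=\Theta$, so $Y(t)+t=\sum_{i\le k}[x_i(0)+\int_0^ta_i]$. Integrating (14) over $[0,t]$ for these classes gives

$$\Theta\,(Y(t)+t)\le B(\alpha)+t\sum_{i\le k}w_im_i(\Theta)\le B(\alpha)+t\,(\Theta-\sigma(m)).$$

From $\tau_k$ on, $Y=0$. Hence $Y(t)\le(B(\alpha)-\sigma(m)t)_+/\Theta$ for all $t$, and the urgent classes cost at most $B(\alpha)^2/(2\Theta\sigma(m))$. ∎

**Proof of Lemma 6.** Choose a duration $\nu_p>0$ for each positive $p\in\mathcal P$. Let $\eta(t)$ be the nonincreasing step function that spends time $\nu_p$ at each positive price $p$ and then equals zero. Let $\psi_i$ solve

$$-\dot\psi_i=\lambda_i\min\{\eta-\psi_i,\ 1/\kappa_i\},$$

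with $\psi_i=0$ once $\eta=0$. In reversed time $\eta$ is nondecreasing and $\psi_i$ cannot cross it, so $0\le\psi_i\le\eta$. Put

$$D(\nu)=\sum_i\rho_iw_i\psi_i(0)-\int_0^\infty\eta\,dt .$$

*Step 1.* We show that for every $c\ge0$,

$$\min_{m\text{ feasible}}\big[V(m)-c\,\sigma(m)\big]\le\sup\{D(\nu):\nu_\Theta\ge c\}. \tag{15}$$

Fix $\nu$ and a class, and drop the class index. Define $\beta(t)$ by $\beta(0)=1$, with $\dot\beta=-\lambda\beta$ when $\kappa(\eta-\psi)<1$ and $\dot\beta=0$ otherwise. Then $\beta(t)\to0$. For $p\in\mathcal P$, let

$$\phi_p(t)=\beta(t)\min\{1,\ \kappa(p-\psi(t))\}.$$

Consider the two conditions $\kappa(p-\psi)<1$ and $\kappa(\eta-\psi)<1$. For almost every $t$:

- If both hold, then $\dot\phi_p=\kappa\lambda\beta\,(\eta-p)$.
- If only the first holds, then $\eta>p$ and $\dot\phi_p=\lambda\beta$.
- If only the second holds, then $\eta<p$ and $\dot\phi_p=-\lambda\beta$.
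- If neither holds, then $\dot\phi_p=0$.

So $\phi_p$ is maximal throughout the interval on which $\eta=p$. Set $m(p)=\max_t\phi_p(t)$. This is a profile, since $\phi_p\le1$, $\phi_p$ is nondecreasing in $p$, and $\max\phi_0=0$.

If $m(p)<\beta(t)$, then $m(p)\ge\phi_p(t)$ forces $m(p)\ge\kappa\beta(t)(p-\psi(t))$. Hence $G(\beta(t),\beta(t))\le\psi(t)$. Integrating by parts, and using $-\rho\beta\dot\psi=\phi_{\eta(t)}(t)=m(\eta(t))$, we get

$$\rho\int_0^1G(\beta,\beta)\,d\beta\le-\rho\int_0^\infty\psi\dot\beta\,dt=\rho\psi(0)-\sum_{p>0}\nu_pm(p).$$

Multiplying by $w_i$ and summing over classes, we have found profiles with

$$V(m)+\sum_{p>0}\nu_p\Big(\sum_iw_im_i(p)-p\Big)\le D(\nu).$$

The left side is the Lagrangian of the finite-dimensional convex program in (15), with multiplier $\nu_\Theta-c$ at $p=\Theta$ and $\nu_p$ at the other positive prices. Strong duality holds because $m=0$ satisfies these constraints strictly. The dual function is continuous, so restricting to positive $\nu$ does not change its supremum. This proves (15).

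*Step 2.* Let $u$ be admissible. We will use the inequality

$$z_i\min\{y,1/\kappa_i\}\le a_iy+x_i\qquad(y\ge0), \tag{16}$$

which follows from $z_i=a_i+\kappa_ix_i$.

At each jump of $\eta$, insert a time interval of length $\varepsilon$ on which the price falls with slope $-1$ and every $\psi_i$ is held constant. Call the resulting functions $\tilde\eta$ and $\tilde\psi_i$, and let $I$ be the union of the inserted intervals. We still have $\tilde\psi_i\le\tilde\eta$, so (10) and (16) give

$$-\frac{d}{dt}\frac{\tilde\psi_iz_i}{\lambda_i}\le\tilde\eta\,a_i+x_i\mathbf 1\{t\notin I\}.$$

Sum over $i$ and integrate, using

$$\sum_ia_i\le1+\dot X,\qquad\int\tilde\eta=\int\eta+\frac{\Theta^2}2,\qquad\int\tilde\eta\,\dot X=-\Theta X(0)+\int_IX .$$

The result is $D(\nu)\le J(u)+\Theta^2/2-\Theta X(0)$. With $c=0$ in (15), this proves the first statement.

*Step 3.* Now assume $\nu_\Theta\ge\Theta$, so that the jump times $t_1,\dots,t_K$ of $\eta$ are all at least $\Theta$. For $\ell\in(0,1]$, (10) and (16) give

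$$-\frac{d}{dt}\frac{\ell\,\psi_i(t/\ell)\,z_i(t)}{\lambda_i}\le\eta(t/\ell)\,a_i(t)+x_i(t).$$

Summing and integrating as before yields

$$\ell D(\nu)\le J(u)-\Theta X(0)+\varepsilon\sum_{j=1}^KX(\ell t_j).$$

We integrate over $\ell\in(0,1]$. Since $\int_0^1X(\ell t_j)\,d\ell\le J(u)/\Theta$ and $K\varepsilon=\Theta$, we obtain $D(\nu)\le4J(u)-2\Theta X(0)$. With $c=\Theta$ in (15), this proves the second statement. ∎
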